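# Constructibility of Conjugate Nonparametric Models from Bayes Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonparametric Bayesian model can be assembled from parametric Bayes equations whose likelihoods and posteriors are both projective. We study the inverse problem: given a conjugate model, do coordinates exist in which it arises this way? Arbitrary measurable coordinates are allowed. We show (i) that a Gaussian model is constructible if and only if its canonical correlation operator has pure point spectrum, (ii) that every Gaussian model becomes constructible after an arbitrarily small change of prior, and (iii) that a class of conjugate hidden Markov models is mutually singular with every constructible model. Conjugacy therefore implies neither exact nor approximate constructibility. As applications, we determine which beta processes are constructible, and show that for Gaussian fields updated on a random design the question is equivalent to Anderson localization.

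## 1 Introduction

The posterior of a nonparametric model often has no density with respect to the prior, so Bayes' theorem does not apply. Orbanz [18] proposed to write a Bayes equation for each finite set of coordinates and pass to the limit. If the priors, likelihoods and posteriors are all projective, the limit of the posteriors is the posterior of the limit, and compatible conjugate updates extend as well. The sequel [19] generalizes this from product spaces to countable projective systems, with Dirichlet and Gaussian processes as principal examples.

Both works take the projective system as given. Their results can be transferred to other models by a change of coordinates, as [18, Sec. 6] observes for Pólya trees. How far does this reach? Is every conjugate model a limit of Bayes equations in some coordinates, however unnatural? If not, is it at least close to such a limit?

We answer both questions in the negative. Two priors on sequences illustrate the results. Both have mean zero and covariance $r^{|i-j|}$, where $0<r<1$. Both are observed in Gaussian white noise, and both are conjugate with the same additive update. The first is the Gaussian autoregression. It has no nontrivial marginal Bayes equation in any coordinates, but it is arbitrarily close to constructible models. The second is the symmetric Markov chain on $\{-1,1\}$. Its total variation distance from every constructible model is one.

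The closest earlier results are those of [18, 19], which derive consequences of a projective representation but do not decide whether one exists. The projectivity condition itself appears as mutual sufficiency in [7] and, for bounded kernels, as a measurable form of equitable partitions in [8]. The operator we use is diagonalized for parametric conjugate pairs in [6], and canonical correlations with continuous spectrum go back to [10]. Two ideas are borrowed from other fields. Unitary invariants are used in ergodic theory to rule out inverse limits of finite actions [14], and hypercontractivity is used in information theory to limit agreement between correlated sources [3].

## 2 Formal Setup and Notation

A *model* is the joint law $P$ of a parameter $\Theta$ and data $X$, both with values in standard Borel spaces. The variable $X$ stands for the entire sample. We write $\|P-P'\|=\sup_A|P(A)-P'(A)|$. As in [18], a family of priors $k(\cdot,t)$ is *conjugate with posterior index* $T$ if the posterior under $k(\cdot,t)$ is $k(\cdot,T(x,t))$.

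**Definition 1 (Marginal Bayes Equation).** Let $\Theta'=\phi(\Theta)$ and $X'=\psi(X)$, for measurable maps into standard Borel spaces, and put $\mathcal A=\sigma(\Theta')$ and $\mathcal B=\sigma(X')$. The pair $(\mathcal A,\mathcal B)$ is a *marginal Bayes equation* if

$$P(B|\Theta)=P(B|\mathcal A),\qquad P(A|X)=P(A|\mathcal B)\qquad\text{a.s., for all }A\in\mathcal A,\ B\in\mathcal B,\tag{1}$$

and the law of $(\Theta',X')$ is absolutely continuous with respect to the product of its marginals.

The identities (1) express projectivity of the likelihood and of the posterior. The last requirement says that Bayes' theorem applies to $(\Theta',X')$. It holds whenever their joint law has a density with respect to some product of $\sigma$-finite measures, in particular for exponential family likelihoods.

**Definition 2 (Constructible Model).** A model is *constructible* if it has marginal Bayes equations $(\mathcal A_n,\mathcal B_n)$ that increase with $n$ and generate $\sigma(\Theta)$ and $\sigma(X)$, respectively, up to null sets.

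Every model obtained from dominated marginals by Theorem 3 of [18] is constructible: take finite index sets increasing to the whole index set, and obtain (1) by martingale convergence. Our definition is more generous, since it requires neither finite dimension nor product structure. This strengthens the negative results. It also makes every dominated model constructible, so the question concerns the undominated models for which the construction was designed.

*Example: DP.* For a Dirichlet process, take a generating sequence of nested finite partitions. Let $\Theta'$ list the masses of the cells, and let $X'$ list the cells containing the observations. These are Dirichlet-multinomial marginals, and the model is constructible.

*Example: A nonlinear marginal.* Let $(\Theta_i,X_i)$ be independent standard normal pairs with correlations $\rho_i\in(0,1)$, where $\sum\rho_i^4<\infty=\sum\rho_i^2$. This model is undominated. The sequences $(|\Theta_i|)$ and $(|X_i|)$ nevertheless form a marginal Bayes equation. Symmetry gives (1), and by Mehler's formula their joint density has second moment $\prod(1-\rho_i^4)^{-1}<\infty$. Even in a Gaussian model, therefore, a Bayes equation can be nonlinear and involve every coordinate.

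## 3 A Spectral Obstruction

To exclude all coordinates at once, we need an object that does not depend on them. On the complex space $L^2(\Theta)$, define

$$Gf=E\big[E[f|X]\,\big|\,\Theta\big].$$

This is the transition operator of the two-component Gibbs sampler, and a positive self-adjoint contraction. Define $G^{it}$ by the spectral theorem, with $0^{it}=0$, and call $\{G^{it}f:t\in\mathbb R\}$ the *orbit* of $f$. Let $\mathcal V$ be the closed span of the spaces $L^2(\mathcal A)$, over all marginal Bayes equations. In a constructible model, $\mathcal V=L^2(\Theta)$.

**Theorem 1 (Compactness of Orbits).** *The orbit of every $f\in\mathcal V$ is relatively compact in $L^1$. If the functions $|G^{it}f|^2$ are also uniformly integrable, then $f$ lies in the closed span of the eigenvectors of $G$. The same holds with the roles of $\Theta$ and $X$ exchanged.*

*Proof Sketch.* On a marginal Bayes equation, conditioning is an integral operator, hence compact from $L^2$ to $L^1$. Uniform integrability upgrades this to compactness of the orbit in $L^2$, which excludes continuous spectrum. Complete proofs of all theorems are given in the appendices. □

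For Gaussian models this is the only obstruction. Let $\Theta$ and $X$ be countable, jointly Gaussian families, centered without loss of generality. Write $H_\Theta$ and $H_X$ for their closed real linear spans, and $C:H_\Theta\to H_X$ for the orthogonal projection. The *canonical correlation operator* is $R=C^*C$.

**Theorem 2 (Constructibility of Gaussian Models).** *For a Gaussian model, the following are equivalent:*

*(a) The model is constructible.*

*(b) $R$ has pure point spectrum, that is, an orthonormal basis of eigenvectors.*

*(c) In suitable linear coordinates, the model is a product of independent Gaussian models, each with at most one parameter coordinate and at most one data coordinate.*

*If $R$ has no eigenvalue, then in every marginal Bayes equation $\mathcal A$ is trivial and $\mathcal B$ is independent of $\Theta$.*

*Proof Sketch.* The operator $G$ preserves each Wiener chaos, so Theorem 1 applies to every element of $\mathcal V$. On the first chaos, $G=R$. Conversely, eigenvectors of $R$ supply the coordinates in (c). □

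Nonlinear coordinates thus create additional marginals, but no additional constructible Gaussian models.

## 4 Conjugacy and Approximation

A failure of constructibility would matter less if a small change of the model could repair it. In the Gaussian case this is always possible.

**Theorem 3 (Approximation of Gaussian Models).** *Consider a Gaussian model with prior $\Pi$, and let $\varepsilon>0$. There is a Gaussian prior $\Pi'$, equivalent to $\Pi$ and with $\mathrm{KL}(\Pi'\|\Pi)\le\varepsilon$, which together with the original likelihood gives a constructible model. The same $\Pi'$ works for any finite number of conditionally independent replicates of $X$.*

*Proof Sketch.* The Weyl-von Neumann theorem removes continuous spectrum by a small Hilbert-Schmidt perturbation. Perturbations of this class preserve equivalence of Gaussian measures. □

By Pinsker's inequality, the two joint laws are within total variation distance $\sqrt{\varepsilon/2}$, uniformly in the sample size. Our main result shows that conjugacy is not what makes this approximation possible.

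Let $F\subset\mathbb R^m$ be finite, with at least two points. Let $Q$ be a reversible transition matrix on $F$ with positive entries and $\det Q\ne0$. Let $\nu$ be the law of the stationary chain $\Theta=(\Theta_j)_{j\in\mathbb Z}$, and observe

$$X_j=\Theta_j+\xi_j,\tag{2}$$

where the $\xi_j$ are independent standard normal vectors, independent of $\Theta$.

**Theorem 4 (Conjugate Models Singular to All Constructions).** *Let $P$ be the model (2).*

*(i) The prior $\nu$ is the member $k(\cdot,(0,0))$ of a conjugate family with posterior index $T(x,(\alpha,y))=(\alpha+1,y+x)$.*

*(ii) $P$ is mutually singular with every constructible model on $(\mathbb R^m)^{\mathbb Z}\times(\mathbb R^m)^{\mathbb Z}$.*

In (ii), the competing model may have any prior, any likelihood and any system of marginals. Rescaling $F$ covers every noise level, and embedding $F$ diagonally in $\mathbb R^{mn}$ covers $n$ replicates. For two states the result is a dichotomy. A chain with positive transitions is either i.i.d., and the model is constructible, or it satisfies the hypotheses of the theorem.

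*Proof Sketch.* Suppose a constructible model is within distance $\varepsilon$ of $P$. One of its marginals estimates $(\Theta_j,\Theta_{j+1})$ with a small error probability $\delta$. Passing to the posterior and back, the same marginal estimates $(\Theta_{j+1},\Theta_{j+2})$. Because conditioning spreads out rare events and the states are discrete, the new error is $O(\delta^{1+c}+\varepsilon)$ for some $c>0$. Errors therefore do not accumulate, and a single marginal estimates infinitely many coordinates. This contradicts compactness. A differentiation argument turns the resulting distance bound into singularity. □

The index in (i) is exactly the generic exponential family index of [18, Sec. 5]. In the natural coordinates, the priors and likelihoods of (2) are projective and each finite-dimensional model is conjugate. Only the posteriors fail to be projective, and Theorem 4 shows that this failure cannot be removed.

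## 5 Constructibility of Standard Models

*Gaussian process regression.* Let $X=\Theta+\xi$, where $\xi$ is white noise on a countable set and the covariance $K$ of $\Theta$ is bounded and boundedly invertible on $\ell^2$. Then

$$C\langle a,\Theta\rangle=\langle K(1+K)^{-1}a,X\rangle,\qquad C^*\langle b,X\rangle=\langle b,\Theta\rangle .$$

The isometry $\langle a,\Theta\rangle\mapsto K^{1/2}a$ thus identifies $R$ with $K(1+K)^{-1}$. By Theorem 2, the model is constructible if and only if $K$ has pure point spectrum. For a stationary prior on $\mathbb Z^d$, this means that the spectral density takes only countably many values outside a null set. For $K_{ij}=r^{|i-j|}$, all level sets of the spectral density are null, so there is no nontrivial marginal Bayes equation.

*Random designs.* On $\mathbb Z^d$, take $K^{-1}=a-b\Delta$, where $a,b>0$ and $\Delta$ is the lattice Laplacian. For $d=1$ this includes the autoregression. Update the prior on a pilot sample with known, bounded precision $w_j\ge0$ at site $j$. The new prior has precision operator

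$$a-b\Delta+\operatorname{diag}(w).$$

For i.i.d. $w_j$, this is the Anderson Hamiltonian. With the design held fixed, the model for the next observation is constructible exactly when this operator has pure point spectrum.

In dimension one, that holds almost surely for every bounded, nondegenerate law of $w_j$ [5]. Observing an arbitrarily sparse Bernoulli set of sites therefore turns a model with no nontrivial Bayes equation into a product of scalar ones. In particular, constructibility can change under conjugate updating.

For $w_j$ uniform on $[0,\lambda]$, the spectrum is almost surely pure point in every dimension once $\lambda$ is large [1]. Recent preprints report pure point spectrum for all $\lambda>0$ when $d=2$ [17], and an absolutely continuous component for small $\lambda$ when $d\ge3$ [16]. Granting these, constructibility has a phase transition in $\lambda$ precisely when $d\geq 3$. None of our theorems uses these localization results.

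*Beta processes.* Let $B_0$ be a finite diffuse measure on $[0,1]$, and let $c>0$ be a measurable concentration function. The beta process [11] is $\Theta=\sum p_k\delta_{\omega_k}$, where the points $(\omega_k,p_k)$ are Poisson with intensity $c(\omega)p^{-1}(1-p)^{c(\omega)-1}dp\,B_0(d\omega)$. The observation $X$ selects each $\omega_k$ independently with probability $p_k$.

**Corollary 1.** *This model is constructible if and only if $c$ takes countably many values outside a $B_0$-null set.*

*Proof.* By the marking theorem, $X$ is Poisson with intensity $B_0$. Given $X$, the selected weights are independent $\mathrm{Beta}(1,c(\omega))$ variables. The unselected points are independent of the selected ones.

Put $I(h)=\int h\,d(X-B_0)$, an isometry on $L^2(B_0)$, and $w=1/(1+c)$. The description above gives $E[E[I(h)|\Theta]|X]=I(wh)$. The orbit of $I(1)$ consists of the variables $I(w^{it})$, which are bounded by the square-integrable variable $X[0,1]+B_0[0,1]$. If the model is constructible, Theorem 1 shows that the spectral measure of $I(1)$ is atomic. That measure is the image of $B_0$ under $w$.

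Conversely, intersect the countably many level sets of $c$ with the dyadic intervals of length $2^{-n}$. In both $\Theta$ and $X$, replace each location by its cell. The description above gives (1), and $X'$ takes countably many values. These marginal Bayes equations increase and generate. □

The following table collects the results.

| Prior | Observation | Constructible? |
|---|---|---|
| Dirichlet process | Finite sample | Always |
| Beta process | One Bernoulli process | Iff $c$ is countably valued |
| Gaussian | Jointly Gaussian | Iff $R$ is pure point; always approximately |
| Markov chain as in (2) | Gaussian noise | Singular to all constructible models |

## 6 Discussion and Conclusion

We have found three kinds of conjugate models: those that are limits of Bayes equations, those that can only be approximated by such limits, and those that are singular to all of them. The extension theorems of [18, 19] are unaffected, since they assume projective posteriors. That assumption is, however, a restriction on the model, and no choice of coordinates makes it automatic.

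We have not characterized constructibility for arbitrary models. The proof of Theorem 4 uses the one-dimensional index set and the discreteness of the states. We do not know whether its conclusion extends to Markov random fields, or to non-Gaussian chains with continuous states.

## A Proof of Theorem 1

The following property of integral operators is classical [9]. We include the short proof.

**Lemma 1.** *If $(\mathcal A,\mathcal B)$ is a marginal Bayes equation, then $f\mapsto E[f|X]$ is compact from $L^2(\mathcal A)$ to $L^1$.*

*Proof.* Let $p$ be the density of $(\Theta',X')$ with respect to the product $\mu_1\otimes\mu_2$ of its marginals. By (1), $E[f|X]=\int p(a,X')f(a)\,\mu_1(da)$. The kernel $\min(p,M)$ defines a Hilbert-Schmidt operator. The remainder has $L^2\to L^1$ norm at most $\|e_M\|_2$, where $e_M(a)=\int(p(a,b)-M)_+\,\mu_2(db)$. Since $1\ge e_M\downarrow0$, this norm tends to zero. □

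*Compactness in $L^1$:* The operators $G^{it}$ are contractions, so the functions whose orbit is relatively compact in $L^1$ form a closed subspace $\mathcal W$ of $L^2(\Theta)$. It contains $\ker G$.

By (1), $L^2(\mathcal A)$ is invariant under $G$, hence under $G^{it}$. For $f\in L^2(\mathcal A)$, the orbit of $Gf$ is therefore the image under $G$ of a bounded subset of $L^2(\mathcal A)$. Lemma 1 gives $Gf\in\mathcal W$. Since $L^2(\mathcal A)$ is the orthogonal sum of $\overline{GL^2(\mathcal A)}$ and $L^2(\mathcal A)\cap\ker G$, it is contained in $\mathcal W$. Hence $\mathcal V\subset\mathcal W$.

*Absence of continuous spectrum:* Under uniform integrability, the orbit of $f$ is relatively compact in $L^2$, by Vitali's theorem. So is the orbit of the projection $f_c$ of $f$ onto the continuous spectral subspace.

Suppose $f_c\neq0$. All points of its orbit have norm $\|f_c\|$. Cover the orbit by finitely many balls of radius $\|f_c\|/2$, centered at orbit points $g_l$. Then

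$$\sum_l|\langle G^{it}f_c,g_l\rangle|^2\ge\|f_c\|^4/4\qquad\text{for all }t.$$

Each inner product is the Fourier transform of an atomless complex measure. By Wiener's theorem, the time average of the left side tends to zero, a contradiction. Finally, Definition 1 is symmetric in $\Theta$ and $X$. □

## B Proof of Theorem 2

We use two standard facts [12, Chs. 4 and 5]. First, the $n$th Wiener chaos over $H_\Theta$ is its $n$th symmetric tensor power, and conditioning on $X$ acts there as $C^{\otimes n}$. Hence $G$ preserves this chaos and acts on it as $R^{\otimes n}$. Second, the $L^2$ and $L^4$ norms are equivalent on any finite sum of chaoses.

Every $f\in L^2(\Theta)$ is a finite sum of chaos components plus a remainder of arbitrarily small norm. The orbit of the first part is bounded in $L^4$, and that of the remainder is uniformly small in $L^2$. The functions $|G^{it}f|^2$ are thus uniformly integrable. By Theorem 1, $\mathcal V$ lies in the closed span of the eigenvectors of $G$.

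*(a) implies (b):* If $\mathcal V=L^2(\Theta)$, then $G$ has pure point spectrum. So does its restriction $R$ to the first chaos, which is a reducing subspace.

*(b) implies (c):* Let $(e_i)$ be an orthonormal basis of $H_\Theta$ with $Re_i=\rho_i^2e_i$. The vectors $u_i=Ce_i/\rho_i$, for $\rho_i>0$, are orthonormal. Complete them to an orthonormal basis of $H_X$ by vectors $v_k$. Then $\langle e_i,u_j\rangle=\rho_i\delta_{ij}$ and $\langle e_i,v_k\rangle=0$. The pairs $(e_i,u_i)$, the remaining $e_i$, and the $v_k$ are therefore independent factors.

*(c) implies (a):* As the $n$th marginal, take the first $n$ factors. In a factor with perfect correlation, replace the common variable $e$ on both sides by $\lfloor2^ne\rfloor$. These marginals satisfy Definition 1, increase, and generate.

*No eigenvalues:* If $R$ has no eigenvalue, the spectral measure of a tensor product of $n\ge1$ unit vectors is the law of a product of independent atomless variables in $(0,1)$. It is atomless, so $R^{\otimes n}$ has no eigenvalue. The only eigenvectors of $G$ are then the constants, and every $\mathcal A$ is trivial. By (1), $\mathcal B$ is independent of $\Theta$. □

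## C Proof of Theorem 3

*Form of the likelihood:* Put $H_0=\ker R$ and $H_1=\ker(1-R)$. On the orthogonal complement of these spaces, let $S=R(1-R)^{-1}$. For $k\in\mathbb Z$, let $H^{(k)}$ be the spectral subspace of $S$ for $[2^k,2^{k+1})$, and let $S_k$ be the restriction of $S$ to it.

Write $C=VR^{1/2}$ in polar form. For $h\in H^{(k)}$, define

$$Y(h)=V(1-R)^{-1/2}h,\qquad \xi(h)=Y(h)-S^{1/2}h .$$

Since $C^*Y(h)=S^{1/2}h$, the variables $\xi(h)$ are independent of $\Theta$. Their covariance operator is $(1-R)^{-1}-S=1$. The space $H_X$ is therefore spanned by three kinds of variables: the observations $Y(h)=S^{1/2}h+\xi(h)$ in white noise, the elements of $H_1$, which are observed exactly, and the elements of $\ker C^*$, which are independent of $(\Theta,\xi)$.

*Choice of the prior:* The Weyl-von Neumann theorem [13, Thm. X.2.1] states that a self-adjoint operator on a separable Hilbert space acquires pure point spectrum after a suitable self-adjoint perturbation of arbitrarily small Hilbert-Schmidt norm. Its proof uses only spectral projections and applies to real spaces.

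Fix $0<\eta\le1/4$. Choose $D_k$ with $\|D_k\|_{HS}\le\eta2^{k-|k|}$ such that $S_k+D_k$ has pure point spectrum. Define

$$B=\bigoplus_kS_k^{-1/2}D_kS_k^{-1/2},$$

with $B=0$ on $H_0\oplus H_1$. Then $\|B\|_{HS}\le2\eta$. Let $(z_i)$ be an orthonormal basis of $H_\Theta$ with $Bz_i=b_iz_i$, and let $\Pi'$ make the $z_i$ independent $N(0,1+b_i)$ variables. By Kakutani's theorem $\Pi'$ is equivalent to $\Pi$, and

$$\mathrm{KL}(\Pi'\|\Pi)=\tfrac12\sum_i\big(b_i-\log(1+b_i)\big)\le\tfrac12\sum_ib_i^2\le2\eta^2 .$$

*Product structure:* Under $\Pi'$, the elements of $H_\Theta$ are jointly Gaussian with covariance operator $1+B$. Let $e$ run through orthonormal eigenbases of the operators $S_k+D_k$. Since $S_k^{1/2}(1+B)S_k^{1/2}=S_k+D_k$, the variables $S^{1/2}e$ are independent of each other and of $H_0\oplus H_1$. The pairs $(S^{1/2}e,Y(e))$, together with orthonormal bases of $H_0$, $H_1$ and $\ker C^*$, give the form (c) of Theorem 2. Replication adds observations within each factor, and the proof that (c) implies (a) applies unchanged. □

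## D Proof of Theorem 4

Put $q=\min Q(a,b)$. By Birkhoff's theorem [2], a matrix with positive entries maps the positive cone into a set of finite diameter in Hilbert's projective metric, and is a strict contraction for that metric. Positive diagonal matrices are isometries.

**Proof of (i).** For positive functions $w_j$ on $F$, let $\nu_w$ be the weak limit, as $M\to\infty$, of the probability measures proportional to $\prod_{|j|\le M}w_j(\theta_j)\,\nu(d\theta)$. Birkhoff's theorem, applied to the forward and backward recursions, shows that this limit exists. It also shows that changing the weights outside $[-M,M]$ changes the probability of a fixed cylinder by $o(1)$, uniformly in the weights.

Let $k(\cdot,(\alpha,y))=\nu_w$ with $w_j(a)=\exp(\langle y_j,a\rangle-\alpha|a|^2/2)$. By Bayes' theorem, conditioning on $X_{[-M,M]}$ replaces $(\alpha,y_j)$ by $(\alpha+1,y_j+X_j)$ at the sites $|j|\le M$. Let $M\to\infty$ and apply martingale convergence. □

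**Proof of (ii).** A *pinned model* is a law

$$\tilde P=P\big(\,\cdot\,\big|\,\Theta_{[-N,N]}=u,\ X_{[-N,N]}\in Z\big),$$

where the conditioning event has positive probability. Under $\tilde P$, the parameter is the chain conditioned on $u$. Equation (2) holds for $|j|>N$, and $X_{[-N,N]}$ is independent of $\Theta$ and of the other observations. Norms below refer to $\tilde P$ unless stated otherwise. All constants depend only on $F$ and $Q$, and not on the pinning.

### D.1 Conditioning spreads out rare events

**Lemma 2.** *There is $c>0$ such that $\|\tilde P(D|X)\|_2^2\le9\,\tilde P(D)^{1+c}$ for all $D\in\sigma(\Theta)$.*

*Proof.* Let $\mathcal G_0$ and $\mathcal G_1$ be generated by the even and the odd coordinates of $\Theta$.

*Even and odd sites:* We use Theorem 2.3 of Caputo and Parisi [4], whose spatial mixing hypothesis always holds for bounded symmetric nearest-neighbor interactions on $\mathbb Z$ [4, Sec. 2.3]. A reversible chain with positive transitions is such a system. The theorem gives a constant $C_0>1$ such that, for the Gibbs measure $\mu$ on any finite set with any boundary condition,

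$$\operatorname{Ent}f\le C_0\sum_{s=0,1}\mu\big[\operatorname{Ent}(f|\mathcal G_s)\big]\qquad\text{for all }f\ge0 .$$

By the chain rule, this is equivalent to $\sum_s\operatorname{Ent}(\mu[f|\mathcal G_s])\le(2-1/C_0)\operatorname{Ent}f$.

Given $D_s\in\mathcal G_s$, let $f$ be the normalized indicator of $D_0\cap D_1$. Then $\mu[f|\mathcal G_s]$ is a probability density supported on $D_s$, so its entropy is at least $-\log\mu(D_s)$. With $\beta=(2-1/C_0)^{-1}>1/2$, we obtain

$$\mu(D_0\cap D_1)\le\big(\mu(D_0)\mu(D_1)\big)^\beta .\tag{3}$$

Apply this on $[-M,M]\setminus[-N,N]$ with inner boundary condition $u$, and let $M\to\infty$. Then (3) holds under $\tilde P$ for cylinder events, and by approximation for all $D_s\in\mathcal G_s$.

*Erasures:* The normal densities centered at the points of $F$ have a common part of mass $\eta\in(0,1)$. Let $Y$ be obtained from $\Theta$ by erasing each coordinate independently with probability $\eta$. Then $X$ can be generated from $Y$ by independent randomization. For any $D'\in\sigma(\Theta)$, it follows that

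$$\|\tilde P(D'|X)\|_2\le\|\tilde P(D'|Y)\|_2\le\|\tilde P(D'|Y,\mathcal G_s)\|_2 .$$

Given $\mathcal G_s$, the remaining unpinned coordinates are independent, and each takes each value with probability at least $q^2$. On this product space, the second moment of $\tilde P(D'|Y,\mathcal G_s)$ equals that of $\mathsf T_\sigma1_{D'}$, where $\mathsf T_\sigma$ is the usual noise operator and $\sigma=\sqrt{1-\eta}$.

The hypercontractivity theorem [15, Ch. 10] gives $p\in(1,2)$, depending only on $\sigma<1$ and the lower bound on the atoms, such that $\mathsf T_\sigma$ is a contraction from $L^p$ to $L^2$ on every such product. Countable products follow by approximation. With $\kappa=2/p-1>0$, we conclude that

$$\|\tilde P(D'|X)\|_2^2\le\tilde E\big[\tilde P(D'|\mathcal G_s)^{1+\kappa}\big].\tag{4}$$

*Combination:* Let $\delta=\tilde P(D)>0$, and fix $\tau>0$ with $2\beta(1-\tau)>1$. Put $D_s=\{\tilde P(D|\mathcal G_s)>\delta^\tau\}$, so that $\tilde P(D_s)\le\delta^{1-\tau}$. The event $D$ is covered by $D\setminus D_0$, $D\setminus D_1$ and $D_0\cap D_1$. Apply (4) to the first two and (3) to the third:

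$$\|\tilde P(D|X)\|_2\le2\delta^{(1+\kappa\tau)/2}+\delta^{\beta(1-\tau)} .$$

Both exponents exceed $1/2$. □

### D.2 One pair of states reveals the next

For $j>N$, let $U_j=(\Theta_j,\Theta_{j+1})$, and let $\pi_j=\tilde P(U_j=\cdot\,|X)\in\mathbb R^{F\times F}$.

**Lemma 3.** *There are an integer $l$, a Lipschitz map $h:\mathbb R^{F\times F}\to[-1,1]^l$, a continuous map $\Phi:F^{\mathbb N}\to\mathbb R^l$ and $\gamma>0$, all independent of the pinning, such that*

$$\tilde E[h(\pi_j)|\Theta]=\Phi(\Theta_{j+1},\Theta_{j+2},\dots)\qquad\text{for all }j>N,$$

*and $|\Phi(\theta)-\Phi(\theta')|\ge\gamma$ whenever $(\theta_1,\theta_2)\ne(\theta_1',\theta_2')$.*

*Proof.* Let $\Lambda(t)$ be the diagonal matrix with entries $\exp(\langle t,a\rangle-|a|^2/2)$, $a\in F$. For $x=(x_1,x_2,\dots)$, let $\rho(x)$ be the limit of the probability vectors proportional to $\Lambda(x_1)Q\Lambda(x_2)\cdots Q\Lambda(x_M)\mathbf 1$. By Birkhoff's theorem the convergence is uniform in $x$. Hence $\rho$ is continuous in the product topology, and $\rho(x)\propto\Lambda(x_1)Q\rho(x_2,x_3,\dots)$.

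We claim that the law of $\rho(\theta+\xi)$ determines $(\theta_1,\theta_2)$. Work in $\mathbb R^F$ modulo constant vectors, and write $L(t)=(\langle t,a\rangle)_{a\in F}$. Up to a fixed vector,

$$\log\rho(\theta+\xi)=L(\xi_1)+L(\theta_1)+W_\theta,\qquad W_\theta=\log\big(Q\rho(\theta_2+\xi_2,\theta_3+\xi_3,\dots)\big).$$

The Gaussian vector $L(\xi_1)$ is independent of $W_\theta$, and its characteristic function has no zeros. The law of $L(\theta_1)+W_\theta$ is therefore determined.

The map $\log(Q\rho)$ is continuous and bounded, and $\theta+\xi$ has full support. So the support of $W_\theta$ is a compact set that does not depend on $\theta$. Distinct translates of a nonempty compact set are distinct, and hence $L(\theta_1)$ is determined. This determines $\theta_1$: if $\langle\theta_1-\theta_1',a\rangle$ is constant on $F$, comparing $a=\theta_1$ with $a=\theta_1'$ gives $|\theta_1-\theta_1'|^2=0$.

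We now know the law of $W_\theta$. Since $Q$ is invertible, we also know the law of $\rho(\theta_2+\xi_2,\dots)$. Repeating the argument gives $\theta_2$ and proves the claim.

For each pair $\theta,\theta'$ with $(\theta_1,\theta_2)\neq(\theta'_1,\theta'_2)$, some Lipschitz function $\mathbb R^F\to[-1,1]$ thus has different expectations under the two laws. These expectations are continuous in $(\theta,\theta')$, and the set of such pairs is compact. Finitely many functions therefore suffice. Collect them in a vector $g$, and put $\Phi(\theta)=E\,g(\rho(\theta+\xi))$. Compactness gives the gap $\gamma$.

Finally, write $X_{>j}=(X_{j+1},X_{j+2},\dots)$. The forward-backward formula reads

$$\pi_j(a,b)\propto\tilde P(\Theta_j=a|X_{\le j})\,Q(a,b)\,\rho(X_{>j})(b).$$

Hence $\rho(X_{>j})$ is the normalization of $b\mapsto\sum_a\pi_j(a,b)/Q(a,b)$. The normalizing constant is at least one, so this is a fixed Lipschitz function of $\pi_j$ on the simplex. Compose it with $g$, and extend it to $\mathbb R^{F\times F}$ by nearest-point projection, to obtain $h$. □

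### D.3 A uniform distance bound

**Lemma 4.** *There is $\varepsilon>0$ such that $\|\tilde P-P'\|>\varepsilon$ for every pinned model $\tilde P$ and every constructible model $P'$.*

*Proof.* Suppose $\|\tilde P-P'\|\le\varepsilon$, with $\varepsilon$ to be chosen below.

*Comparing conditional expectations:* Let $|f|\le1$. Let $v$ and $v'$ be versions, bounded by one, of its conditional expectations under $\tilde P$ and $P'$ given the same $\sigma$-algebra. The function $\operatorname{sign}(v-v')(f-v')$ takes values in $[-2,2]$. Its mean is $\tilde E|v-v'|$ under $\tilde P$ and zero under $P'$. Thus $\tilde E|v-v'|\le4\varepsilon$, and

$$\|v-v'\|_2^2\le8\varepsilon .\tag{5}$$

*One step:* Let $(\mathcal A,\mathcal B)$ be a marginal Bayes equation of $P'$, and let $j>N$. Suppose $\hat U_j$ is $\mathcal A$-measurable and $F^2$-valued, with $\tilde P(\hat U_j\ne U_j)\le\delta$. Define

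$$\hat\pi=P'(\hat U_j=\cdot\,|X),\qquad\hat\Phi=E'[h(\hat\pi)|\Theta].$$

By (1) for $P'$, we can choose $\hat\pi$ to be $\mathcal B$-measurable, and then $\hat\Phi$ to be $\mathcal A$-measurable.

Each entry of $\tilde P(\hat U_j=\cdot\,|X)-\pi_j$ is bounded in absolute value by $\tilde P(\hat U_j\ne U_j|X)$. Lemma 2 and (5) therefore give $\|\hat\pi-\pi_j\|_2^2=O(\delta^{1+c}+\varepsilon)$. Using Lemma 3 and (5) once more,

$$\|\hat\Phi-\Phi(\Theta_{j+1},\Theta_{j+2},\dots)\|_2^2=O(\delta^{1+c}+\varepsilon).$$

The compact sets $\{\Phi(\theta):(\theta_1,\theta_2)=(a,b)\}$ are at mutual distance at least $\gamma$. Let $\hat U_{j+1}$ be the label $(a,b)$ of the one nearest to $\hat\Phi$, with ties broken in a fixed order. It is $\mathcal A$-measurable, and by Chebyshev's inequality there is a constant $C_1\ge1$ with

$$\tilde P(\hat U_{j+1}\ne U_{j+1})\le C_1(\delta^{1+c}+\varepsilon).\tag{6}$$

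*Choice of constants:* Choose $e\in\mathbb R^m$ such that $\langle e,\cdot\rangle$ has a unique maximizer $a^*$ on $F$. Put $f_j=1\{\Theta_j=a^*\}$ and $s_{jk}=\operatorname{sign}\langle e,X_j-X_k\rangle$. For $N<j<k$, the event $f_j\ne f_k$ has probability at least $q$. On that event, the conditional mean of $(f_j-f_k)s_{jk}$ given $\Theta$ is bounded below by a positive constant. Hence there is $\gamma_1>0$ with

$$\tilde E[(f_j-f_k)s_{jk}]\ge\gamma_1 .\tag{7}$$

Fix $0<\delta\le\gamma_1/8$ with $C_1\delta^c\le1/2$, and set $\varepsilon=\delta/(2C_1)$.

*Induction:* Since $P'$ is constructible, any finite-valued function of $\Theta$ can be estimated from some $\mathcal A_n$ with $P'$-error at most $\varepsilon$. Apply this to $U_{N+1}$, redefined as a fixed element of $F^2$ whenever it falls outside $F^2$. The $\tilde P$-error is then at most $2\varepsilon\le\delta$. By (6), the same $\mathcal A_n$ estimates every $U_j$, $j>N$, with $\tilde P$-error at most $\delta$.

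Let $\hat f_j$ be the resulting $\mathcal A_n$-measurable, $\{0,1\}$-valued estimate of $f_j$. Since $s_{jk}$ is a function of $X$ bounded by one, (7) gives

$$\big\|E'[\hat f_j|X]-E'[\hat f_k|X]\big\|_{L^1(P')}\ \ge\ E'[(\hat f_j-\hat f_k)s_{jk}]\ \ge\ \gamma_1-2\delta-2\varepsilon\ \ge\ \gamma_1/2$$

for all $N<j<k$. This contradicts Lemma 1, applied to $P'$. □

### D.4 From positive distance to singularity

*Conditioning preserves constructibility:* Let $P'$ be constructible through $(\mathcal A_n,\mathcal B_n)$. Take $A\in\mathcal A_{n_0}$ and $B\in\mathcal B_{n_0}$ with $P'(A\cap B)>0$, and put $P''=P'(\cdot\,|A\cap B)$. For $n\ge n_0$ and bounded $\mathcal B_n$-measurable $f$,

$$E''[f|\Theta]=E'[f1_B|\Theta]\,/\,P'(B|\Theta)\qquad P''\text{-a.s.}$$

The right side has an $\mathcal A_n$-measurable version. This is the first identity in (1), and the second follows by symmetry. Since $P''\ll P'$, domination by a product measure and generation are preserved. So $P''$ is constructible.

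*Differentiation:* Suppose the constructible model $P'$ is not singular to $P$. Put $\lambda=(P+P')/2$ and $\varphi=dP/d\lambda$, so that $\lambda(0<\varphi<2)>0$. Let $\mathcal F_N$ be generated by the dyadic cubes of side $2^{-N}$ in the coordinates $\theta_j,x_j$ with $|j|\le N$, and put $\varphi_N=E_\lambda[\varphi|\mathcal F_N]$.

By martingale convergence, $\varphi_N\to\varphi$ almost everywhere and in $L^1(\lambda)$. Along a subsequence, $E_\lambda[\,|\varphi-\varphi_N|\,|\mathcal F_N]\to0$ almost everywhere. Choose a point at which both limits hold, $0<\varphi<2$, and all the cells $Z_N$ containing it have positive $\lambda$-measure.

With respect to $\lambda(\cdot\,|Z_N)$, the laws $P(\cdot\,|Z_N)$ and $P'(\cdot\,|Z_N)$ have densities $\varphi/\varphi_N$ and $(2-\varphi)/(2-\varphi_N)$. Along the subsequence, their $L^1$ distances from one tend to zero. For some large $N$, therefore,

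$$\|P(\cdot\,|Z_N)-P'(\cdot\,|Z_N)\|<\varepsilon/2,$$

with $\varepsilon$ as in Lemma 4. We may take $N$ so large that the dyadic cubes separate the points of $F$. Then $P(\cdot\,|Z_N)$ is a pinned model.

The cell $Z_N$ is the intersection of an event in $\sigma(\Theta)$ and an event in $\sigma(X)$. Approximate these in $P'$-measure by $A\in\mathcal A_n$ and $B\in\mathcal B_n$, so closely that $\|P'(\cdot\,|Z_N)-P'(\cdot\,|A\cap B)\|<\varepsilon/2$. The constructible model $P'(\cdot\,|A\cap B)$ is then within $\varepsilon$ of a pinned model, contradicting Lemma 4. □
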